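\documentclass[oneside]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}

\begin{document}

\title{Opposite gradients on the level sets of a degenerate saddle point}
\author{Claude}
\date{Autonomous unpublished manuscript}

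\begin{abstract}
Two points of a level set of $f$ form a facing pair if the gradient at each of them points at the other. Such pairs appear as an optimality condition in level set methods for saddle points. We show that they are forced by the topology of the saddle point, however degenerate it is. If an isolated critical point has nonzero $m$th critical group mod $2$, then every level slightly below it contains at least $m$ facing pairs close to the point. This holds for Lipschitz functions on $\R^n$, and on Hilbert spaces under a standard compactness condition. In the smooth finite dimensional case, if the pairs are nondegenerate and the critical groups have dimensions $c_m$ with sum $c$, there are at least $\binom c2+\sum mc_m$ pairs. The first bound is attained for every $m$, and the second for critical groups of any dimension concentrated in any one degree.
\end{abstract}

\maketitle
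\tableofcontents

\section{Introduction}

Let $f$ be a differentiable function on a Hilbert space $X$. We call a set of two distinct points $x,y$ a \emph{facing pair} of \emph{level} $l$ and \emph{length} $|x-y|$ if
\begin{equation}\label{eq:facing}
f(x)=f(y)=l,\qquad\nabla f(x)=\lambda(y-x),\qquad\nabla f(y)=\mu(x-y)
\end{equation}
for some $\lambda,\mu>0$. For a nondegenerate quadratic form and $l<0$, these are the endpoints of the principal axes that belong to negative eigenvalues. In this paper we ask what becomes of the principal axes at a degenerate critical point. Must the nearby level sets still contain facing pairs, and how many?

The question comes from level set methods for computing saddle points. Lewis and Pang \cite{LP} approach a mountain pass through closest points of two components of a sublevel set. They show that such points exist near a nondegenerate critical point of Morse index $1$, and these points satisfy \eqref{eq:facing}. For Morse index $m$, Pang \cite{Pang} replaces the closest point problem by
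\begin{equation}\label{eq:slice}
\min_S\ \diam\big(S\cap\lev_{\geq l}f\cap U\big),
\end{equation}
where $S$ runs over affine subspaces of dimension $m$ and $U$ is open. The boundary of the slice plays the role of a linking set. If the diameter of an optimal slice is attained by only one pair, that pair satisfies \eqref{eq:facing} \cite[Theorem 4.5]{Pang}, and the local convergence analysis in \cite{Pang} rests on this. Without uniqueness, the optimal pairs need not satisfy \eqref{eq:facing} \cite[Example 4.7]{Pang}. At a degenerate saddle point there may not even be a flat linking set (Example \ref{exa:flat} below).

We show that facing pairs exist all the same. The place of the Morse index is taken by the critical groups $C_m$, with coefficients in $\Z_2$. If the critical point is isolated and $C_m\neq0$, then each level slightly below the critical value has at least $m$ facing pairs near the point (Theorem \ref{thm:main}). No Hessian is needed. For smooth functions on $\R^n$, the levels slightly above contribute $n-m$ more pairs, so all $n$ principal axes survive. The lengths of the pairs are min-max values of Courant--Fischer type. They are bounded by the diameter of any small linking cycle, flat or not, and they recover the orders of vanishing of $f$ in its descending directions (Theorem \ref{thm:lengths}). When the pairs are nondegenerate, their number is at least quadratic in the total dimension of the critical groups (Theorem \ref{thm:morse}), and explicit polynomials attain this bound.

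A facing pair is a double normal of the level set with a sign condition at each end, and the closest earlier results concern double normals of closed objects. Kuiper \cite{Kui} proved that a convex body in $\R^n$ has at least $n$ of them. Hayashi \cite{Hay} obtained $k+1$ for a closed submanifold of dimension $k$. For generic immersions, Takens and White \cite{TW} gave bounds in terms of Betti numbers, and Pushkar' \cite{Pus} obtained $\frac12(B^2+(k-1)B)$, where $B$ is the total mod $2$ Betti number. Min-max over pairs of points is also used in \cite{AMM}. From this literature we take the idea of working with unordered pairs modulo the diagonal. Its theorems do not answer our question, because the part of a level set near a saddle point has a boundary. If it is closed up, the double normals obtained may be long, may end on the added part, or may have the wrong signs. The main new step is a constraint that confines the pairs near the critical point, uniformly in the level, and creates no critical pairs of its own.

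Two other lines of work are related. Gould, Ortner and Packwood \cite{GOP} prove existence of the stationary pairs of the dimer method near a nondegenerate saddle point of index $1$. For even $f$, facing pairs $\{x,-x\}$ are nonlinear eigenvectors, whose multiplicity is studied in \cite{FR}. Here $f$ has no symmetry, and the exchange of $x$ and $y$ is used instead.

Section \ref{sec:setting} gives the setting and examples, and Section \ref{sec:index} contains the topology. Existence is proved in Section \ref{sec:exist}. Sections \ref{sec:lengths} and \ref{sec:count} treat lengths and the quadratic bound.

\section*{Notation}
\begin{description}
\item[$\lev_{\leq l}f$] The set $\{x\mid f(x)\leq l\}$, and likewise for $<$, $=$ and $\geq$.
\item[$\B(r)$] The open ball of radius $r$ about the origin.
\item[$F_r$, $Y_r$] The sets $\B(r)\cap\lev_{\leq0}f$ and $\B(r)\cap\lev_{<0}f$.
\item[$\partial f$, $f^\circ$] The Clarke subdifferential and directional derivative \cite{Cla}. The sets $\partial f(x)$ are convex, and are bounded by the Lipschitz constant. If $x_i\to x$, then weak limits of $\xi_i\in\partial f(x_i)$ lie in $\partial f(x)$.
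\item[$T$, $\Delta$] The exchange $T(x,y)=(y,x)$ and the diagonal. Sets and functions are \emph{symmetric} if they are invariant under $T$, and maps are symmetric if they commute with $T$.
\item[$H_*$, $\tilde H_*$] Singular and reduced singular homology, with coefficients in $\Z_2$ unless stated otherwise.
\end{description}

\section{Facing pairs and critical groups}\label{sec:setting}

We place the critical point at the origin. The following is assumed in all results about $f$.

\begin{assumption}\label{ass}
(Isolated critical point) The function $f$ is Lipschitz with constant $L$ on the ball $\B(2R)$ of a real Hilbert space $X$, with $f(0)=0$ and $0\notin\partial f(x)$ for $x\neq0$. Moreover,
\begin{equation}\label{eq:S}
x_i\rightharpoonup x,\quad\xi_i\in\partial f(x_i),\quad\limsup\langle\xi_i,x_i-x\rangle\leq0\quad\Longrightarrow\quad x_i\to x.
\end{equation}
\end{assumption}

Property \eqref{eq:S} is the usual condition $(S_+)$, and is automatic in $\R^n$. It holds for $f(x)=\frac12|x|^2-G(x)$ with $\nabla G$ compact, and hence for the energies of subcritical semilinear elliptic problems on bounded domains. Applying it to subsequences gives
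\begin{equation}\label{eq:liminf}
\liminf\langle\xi_i,x_i-x\rangle\geq0\quad\text{whenever }x_i\rightharpoonup x\text{ and }\xi_i\in\partial f(x_i).
\end{equation}
For nonsmooth $f$, the gradient conditions in \eqref{eq:facing} are read as $\lambda(y-x)\in\partial f(x)$ and $\mu(x-y)\in\partial f(y)$.

\begin{defn}
(Critical groups) \cite{Cha93} The \emph{critical groups} of $f$ at $0$ are $C_m=H_m(F_r,F_r\setminus\{0\})$. By excision they do not depend on $r$. We write $c_m=\dim C_m$.
\end{defn}

At a nondegenerate critical point of Morse index $m$, we have $c_m=1$ and the other groups vanish. If a functional has finitely many critical points, then the multidimensional mountain pass theorem with an $m$-dimensional disc yields one with $C_m\neq0$ \cite[Chapter II]{Cha93}. That point may be degenerate.

\begin{example}\label{exa:quad}
(Quadratics) Let $f(x)=\frac12\langle Ax,x\rangle$ on $\R^n$, with $A$ symmetric and invertible. Then \eqref{eq:facing} gives $A(x-y)=-(\lambda+\mu)(x-y)$, and shows that $x$ and $y$ are multiples of $x-y$. As $f(x)=f(y)$, we get $y=-x$. So the facing pairs of level $l<0$ are the pairs $\{x,-x\}$ of that level with $Ax=ax$ and $a<0$, and their lengths are $\sqrt{8l/a}$. If there are $m$ negative eigenvalues, all simple, then there are exactly $m$ facing pairs.
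\end{example}

\begin{example}\label{exa:flat}
(No flat linking set) On $\R^2\times\R$, let
\[
f(v,u)=(u-v_1^2+v_2^2)^2-|v|^6.
\]
A change of variables turns $f$ into $u^2-|v|^6$, so $0$ is an isolated critical point with $c_2=1$. The set $\lev_{<0}f$ encircles the $u$-axis. However, no plane loop in $Y_1$ winds around this axis. This is clear for planes parallel to the axis, so consider a plane $u=a+b_1v_1+b_2v_2$. If $a\geq0$, take a half-line $v=(0,t)$ on which $b_2t\geq0$. If $a\leq0$, take a half-line $v=(t,0)$ on which $b_1t\leq0$. Over this half-line we have $f\geq t^4-t^6\geq0$ for $|t|\leq1$. Hence the projection of the loop misses a half-line from the origin, and has winding number zero.
\end{example}

\begin{example}
(No facing pairs) The function $z^3-(1-z)v^2$ on $\R^2$ has an isolated critical point at $0$, which is not an extremum. Its $z$-derivative is positive elsewhere, so it has no facing pairs. Thus some hypothesis such as $C_m\neq0$ is needed. The function $-e^zv^2$ has $C_2\neq0$, but its critical points are not isolated. Its $z$-derivative is negative on every negative level, so again there are no facing pairs.
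\end{example}

Our first lemma says that nearby points cannot have opposite subgradients unless they are close to $0$.

\begin{lem}\label{lem:annulus}
(No short pairs in an annulus) For $0<r\leq R$ there is $\gamma\in(0,R)$ such that
\[
|a\xi+b\zeta|\geq\gamma(a+b)
\]
whenever $r/8\leq|x|\leq R$, $|x-y|\leq\gamma$, $\xi\in\partial f(x)$, $\zeta\in\partial f(y)$ and $a,b\geq0$. In particular, facing pairs in $\B(R)$ whose lengths tend to zero converge to the origin.
\end{lem}

\begin{proof}
Otherwise there are sequences with $r/8\leq|x_i|\leq R$, $|x_i-y_i|\to0$, $a_i+b_i=1$ and $a_i\xi_i+b_i\zeta_i\to0$. Pass to a subsequence along which $a_i$ converges and $x_i$, $\xi_i$, $\zeta_i$ converge weakly. Let $x$ be the common weak limit of $x_i$ and $y_i$. Then
\[
a_i\langle\xi_i,x_i-x\rangle+b_i\langle\zeta_i,y_i-x\rangle\to0.
\]
By \eqref{eq:liminf}, both terms tend to zero. One of the weights has a positive limit, so by \eqref{eq:S} one of $x_i,y_i$ converges strongly, and then both do. Thus $x\neq0$. The weak limits of $\xi_i$ and $\zeta_i$ lie in the convex set $\partial f(x)$, which therefore contains $0$. This is a contradiction.
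\end{proof}

We use the following standard construction from \cite{Cha81}.

\begin{lem}\label{lem:pg}
(Descent fields) Let $\Phi$ be locally Lipschitz on an open subset $W$ of a Hilbert space. Let $\beta>0$ be continuous on $W$, with $|w|>\beta(p)$ for all $p\in W$ and $w\in\partial\Phi(p)$. Then there is a locally Lipschitz vector field $V$ on $W$, with $|V|\leq1$, along whose trajectories $\Phi$ decreases at rate at least $\beta$. If $W\subset X\times X$, $\Phi$ and $\beta$ are symmetric, then $V$ can be taken symmetric.
\end{lem}

\begin{proof}
If $w$ is the shortest element of $\partial\Phi(p)$, then $\Phi^\circ(\cdot\,;-w/|w|)<-\beta$ at $p$. The same holds near $p$, by upper semicontinuity. Since $\Phi^\circ$ is convex in the direction, the inequality survives gluing by a locally Lipschitz partition of unity, and averaging with respect to $T$.
\end{proof}

Next we turn the critical groups into arbitrarily small cycles that do not bound in a fixed neighborhood. The proof is a local form of the second deformation lemma.

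\begin{lem}\label{lem:cycles}
(Small linking cycles) There is $r_0\in(0,R)$ such that, for any coefficient group, any $m\geq1$ and $0<\rho\leq r\leq r_0$, the group $C_m$ is a subquotient of the image of $\tilde H_{m-1}(Y_\rho)\to\tilde H_{m-1}(Y_r)$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:annulus} with $y=x$, Lemma \ref{lem:pg} applies to $f$ on $\B(R)\setminus\{0\}$ with $\beta$ a nondecreasing function of $|x|$. On a trajectory passing from radius $s/2$ to radius $s$, the function $f$ drops by at least $\frac s2\beta(\frac s2)$. Hence:
\begin{itemize}
\item[($*$)] For each $s\in(0,R)$ there is $\delta(s)\in(0,s/2]$ such that trajectories starting in $\B(\delta(s))$ stay in $\B(s)$ as long as $f\geq0$.
\end{itemize}
Put $r_0=\delta(R/2)$ and define $\varphi:\B(r_0)\to F_R$ as follows. If $f(x)\leq0$, let $\varphi(x)=x$. If $f(x)>0$, let $\varphi(x)$ be the point where the trajectory of $x$ meets $\lev_{=0}f$, and let $\varphi(x)=0$ if there is none. In the last case the trajectory comes arbitrarily close to $0$. Otherwise it would stay in a closed annulus for all time, and $f$ would tend to $-\infty$.

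The map $\varphi$ is continuous where $f<0$. It is continuous at points whose trajectory meets $\lev_{=0}f$, because $f$ decreases strictly and so the hitting time is continuous. At $0$ and at the remaining points, continuity follows from ($*$) and continuous dependence on the initial point.

The inclusion $F_r\to F_R$ thus factors through the ball $\B(r)$. So $H_m(F_r)\to C_m$ is zero, and the boundary map $C_m\to\tilde H_{m-1}(F_r\setminus\{0\})$ is injective. This map factors through $\tilde H_{m-1}(F_\rho\setminus\{0\})$, and flowing for a short time moves any cycle of $F_\rho\setminus\{0\}$ into $Y_\rho$. Hence the image of
\[
\tilde H_{m-1}(Y_\rho)\to\tilde H_{m-1}(Y_r)\to\tilde H_{m-1}(F_r\setminus\{0\})
\]
contains a copy of $C_m$.
\end{proof}

\section{An index for sets of pairs}\label{sec:index}

We use a variant of Yang's homological index \cite{Yang}, taken modulo the diagonal and tied to one homology class.

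Let $Y$ be a space, let $Z\subset Y\times Y$ be symmetric, and let $\Ch$ denote singular chains mod $2$. The complex $D(Z)=\Ch(Z)/\Ch(Z\cap\Delta)$ has as a basis the simplices $(\sigma,\tau)$ of $Z$ with $\sigma\neq\tau$, and $T$ permutes this basis freely. Put $Q(Z)=D(Z)/(1+T)D(Z)$. Its basis consists of the corresponding unordered pairs $\{\sigma,\tau\}$. The Smith exact sequence
\begin{equation}\label{eq:smith}
0\to Q(Z)\xrightarrow{\,1+T\,}D(Z)\xrightarrow{\ q\ }Q(Z)\to0
\end{equation}
has a connecting map $\Sigma:H_jQ(Z)\to H_{j-1}Q(Z)$, which is natural for symmetric maps. The formula $\pi\{\sigma,\tau\}=\sigma+\tau$ defines a chain map $\pi:Q(Z)\to\Ch(Y)$.

The prism operator is natural, and so are barycentric subdivision and its chain homotopy to the identity. They therefore pass to $Q$. Thus symmetrically homotopic maps agree on $H_*Q$, and $H_*Q$ can be computed from simplices subordinate to any cover by symmetric open sets.

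\begin{defn}
(Index) Let $0\neq\alpha\in\tilde H_{m-1}(Y)$. We define $\ind_\alpha Z$ as the supremum of the integers $j\geq1$ such that
\[
\alpha\in\pi\Sigma^{j-1}\big(H_{m+j-2}Q(Z)\big),
\]
and as $0$ if there are none. We say that $Z$ \emph{deforms into} $Z'$ if a symmetric homotopy in $Y\times Y$ joins the inclusion of $Z$ to a map into $Z'$.
\end{defn}

\begin{lem}\label{lem:index}
(Properties of the index) Let $Y$ be a subset of a Hilbert space, and let $Z,Z'$ be symmetric.
\begin{enumerate}
\item[(a)] If $\phi:Y\to Y'$ is continuous, $\phi_*\alpha\neq0$ and $(\phi\times\phi)(Z)\subset Z'\subset Y'\times Y'$, then $\ind_\alpha Z\leq\ind_{\phi_*\alpha}Z'$.
\item[(b)] If $Z$ deforms into $Z'$, then $\ind_\alpha Z\leq\ind_\alpha Z'$. If $Z$ deforms into $\Delta$, then $H_*Q(Z)\to H_*Q(Y\times Y)$ is zero and $\ind_\alpha Z=0$.
\item[(c)] Let $P$ be a finite symmetric set disjoint from $\Delta$, and let $O$ be its open $\epsilon$-neighborhood. If the balls of radius $2\epsilon$ about the points of $P$ are disjoint, then $\ind_\alpha Z\leq\ind_\alpha(Z\setminus O)+1$.
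\end{enumerate}
\end{lem}

\begin{proof}
Parts (a) and (b) follow from naturality and homotopy invariance, since $\pi$ factors through $Q(Y\times Y)$ and $Q(\Delta)=0$.

For (c), write the union of the balls of radius $2\epsilon$ as a disjoint union $U\cup TU$, with $U$ a union of some of the balls. By subdivision, any class in $H_*Q(Z)$ is represented by $q(e_1+e_2)$, where $e_1$ is a chain in $Z\setminus O$ and $e_2$ is a chain in $Z\cap U$. In $D(Z)$ we have $\partial(e_1+e_2)=(1+T)b$ for a unique $b\in Q(Z)$, and $\Sigma$ sends our class to $[b]$.

Suppose that a simplex occurring in $(1+T)b$ does not lie in $Z\setminus O$. Its image under $T$ has the same property. Both then come from $\partial e_2$ and lie in $U$, which is impossible. So $b$ is a cycle of $Q(Z\setminus O)$. Hence the image of $\Sigma$ comes from $H_*Q(Z\setminus O)$, and (c) follows.
\end{proof}

\begin{lem}\label{lem:square}
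(Index of a square) If $\alpha$ is represented by a cycle in $\Gamma\subset Y$, then $\ind_\alpha(\Gamma\times\Gamma)\geq m$. Also, $H_jQ(\Sp^k\times\Sp^k)\neq0$ for $k\leq j\leq2k$.
\end{lem}

\begin{proof}
Put $k=m-1$. If $k=0$, the cycle has the form $\sum(x_i+y_i)=\pi\sum\{x_i,y_i\}$, and both claims are clear. Let $k\geq1$.

For a $k$-cycle $z$ in any space, the shuffle product $z\times z$ is a cycle fixed by $T$. Modulo the diagonal it equals $(1+T)\hat z$ for a unique $2k$-cycle $\hat z$ of $Q$. The assignment $z\mapsto\hat z$ is natural.

First let $z$ generate $H_k(\Sp^k)$. The homology of $D(\Sp^k\times\Sp^k)$ is $\Z_2$ in degrees $k$ and $2k$, generated by $z\times\mathrm{pt}$ and $z\times z$, and is zero otherwise. In particular $[\hat z]\neq0$, and $q$ vanishes on homology in degree $2k$. By \eqref{eq:smith}, $\Sigma$ is injective on $H_jQ$ for all $j\neq k$. It follows that $H_jQ=0$ for $j<k$, and that $\Sigma^i[\hat z]\neq0$ for $0\leq i\leq k$. This proves the second claim. The nonzero class $\Sigma^k[\hat z]$ lies in $\ker\Sigma=\operatorname{im}q$, so it equals $q[z\times\mathrm{pt}]$. Therefore
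\begin{equation}\label{eq:key}
\pi\Sigma^k[\hat z]=[z].
\end{equation}

Now take a cycle in $\Gamma$ representing $\alpha$. Gluing its simplices along cancelling pairs of faces gives a finite $\Delta$-complex with a map to $\Gamma$, as in \cite[Section 2.1]{Hat}. Each component $M$ has $H_k(M)=\Z_2$, generated by the sum $z$ of its $k$-simplices. Collapsing the complement of one open $k$-simplex gives a map $M\to\Sp^k$ that is an isomorphism on $H_k$. By naturality, \eqref{eq:key} holds in $M$. Mapping to $\Gamma$ and summing over the components gives $\alpha\in\pi\Sigma^kH_{2k}Q(\Gamma\times\Gamma)$.
\end{proof}

\section{Existence of facing pairs}\label{sec:exist}

Fix $r\in(0,R]$, take $\gamma$ from Lemma \ref{lem:annulus}, and put
\[
Y=Y_r,\qquad K=2+\frac L\gamma,\qquad\eta=\min\Big\{\frac\gamma2,\frac r{8K}\Big\}.
\]
These constants do not depend on a level. Fix any $s\in[r/2,r]$. We confine the pairs by the constraint $g\leq0$, where
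\[
g(x,y)=|x+y|+K|x-y|-s.
\]
This lets a pair move outward if it also becomes shorter. For $l<0$ and $t>0$, define on $\B(r)\times\B(r)$
\[
\Phi_t(x,y)=\max\big\{f(x)-l,\ f(y)-l,\ |x-y|-t,\ g(x,y)\big\},\qquad N_t=\lev_{\leq0}\Phi_t.
\]
We record four facts. The second and third use $(K+1)\eta\leq3r/16$.
\begin{enumerate}
\item[(N1)] Since $|x|,|y|\leq\frac12(g+s)$, the set $\lev_{\leq\delta}\Phi_t$ is closed in $X\times X$ and lies in $Y\times Y$ whenever $\delta<\min\{|l|,r\}$.
\item[(N2)] If $g(x,y)=0$ and $|x-y|\leq\eta$, then $|x|\geq\frac12\big(s-(K+1)\eta\big)\geq5r/32>r/8$.
\item[(N3)] If $\Gamma\subset\B(\eta/2)\cap\lev_{\leq l}f$ is compact, then $\diam\Gamma<\eta$ and $g<0$ on $\Gamma\times\Gamma$. Hence $\Gamma\times\Gamma\subset N_{\diam\Gamma}$.
\item[(N4)] If $t<2|l|/L$, then the segment $[x,y]$ lies in $Y$ for every $(x,y)\in N_t$. Moving both points to the midpoint deforms $N_t$ into $\Delta$.
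\end{enumerate}

The next lemma shows that the constraint $g\leq0$ creates no critical pairs.

\begin{lem}\label{lem:PS}
(Almost critical pairs) Let $0<t\leq\eta$. Suppose that $p_i=(x_i,y_i)$ and $w_i\in\partial\Phi_t(p_i)$ satisfy $\Phi_t(p_i)\to0$, $w_i\to0$ and $\inf|x_i-y_i|>0$. Then a subsequence of $p_i$ converges to a point of $N_t$ that is a facing pair of level $l$ and length $t$.
\end{lem}

\begin{proof}
Put $e_i=(x_i-y_i)/|x_i-y_i|$. The rules for the subdifferential of a maximum and of a sum \cite[Section 2.3]{Cla} give
\[
w_i=\big(a_i\xi_i+(\sigma_i+K\tau_i)e_i+\tau_in_i,\ \ b_i\zeta_i-(\sigma_i+K\tau_i)e_i+\tau_in_i\big).
\]
Here $\xi_i\in\partial f(x_i)$, $\zeta_i\in\partial f(y_i)$ and $|n_i|\leq1$. The weights $a_i,b_i,\sigma_i,\tau_i\geq0$ have sum $1$, and each vanishes unless the corresponding term attains the maximum in $\Phi_t(p_i)$. Pass to a subsequence along which the weights tend to $a,b,\sigma,\tau$ and $p_i\rightharpoonup(x,y)$. Since both components of $w_i$ tend to zero,
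\begin{equation}\label{eq:weights}
L\min\{a,b\}\geq\sigma+(K-1)\tau.
\end{equation}

Suppose $\tau>0$. Then $g(p_i)\to0$, and $\limsup|x_i-y_i|\leq\eta$. The estimate in (N2) gives $|x_i|>r/8$ for large $i$, and also $|x_i-y_i|<\gamma$. Adding the two components of $w_i$ and using Lemma \ref{lem:annulus}, we get $\gamma(a+b)\leq2\tau$. But \eqref{eq:weights} gives $\gamma(a+b)\geq2\tau\gamma(K-1)/L>2\tau$. Hence $\tau=0$. By \eqref{eq:weights} we also have $a+b>0$.

The inner product of $w_i$ with $(x_i-x,y_i-y)$ now gives
\[
a_i\langle\xi_i,x_i-x\rangle+b_i\langle\zeta_i,y_i-y\rangle+\sigma_i\big(|x_i-y_i|-\langle e_i,x-y\rangle\big)\to0.
\]
Each term has nonnegative lower limit, by \eqref{eq:liminf} and weak lower semicontinuity of the norm. So each term tends to zero. If $a>0$, then $x_i\to x$ by \eqref{eq:S}, and $f(x)=l$. The same holds for $y$ if $b>0$.

If $\sigma=0$ and, say, $a>0$, then $\xi_i\to0$, so $x$ is a critical point of level $l<0$. This is excluded. Thus $\sigma>0$, and $a,b>0$ by \eqref{eq:weights}. Consequently $p_i\to(x,y)\in N_t$, with $f(x)=f(y)=l$ and $|x-y|=t$. Finally, $\xi_i\to\frac\sigma{at}(y-x)$ and $\zeta_i\to\frac\sigma{bt}(x-y)$.
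\end{proof}

\begin{lem}\label{lem:deform}
(Shortening pairs) Let $0<t<\eta$ and $\epsilon>0$. Let $P\subset N_t$ be the set of ordered facing pairs in $N_t$ of level $l$ and length $t$. Let $O$ be its open $\epsilon$-neighborhood, which is empty if $P$ is. Then $N_{t+\delta}\setminus O$ deforms into $N_{t-\delta}$ for some $\delta\in(0,t)$.
\end{lem}

\begin{proof}
Put $\tau=\min\{\epsilon/3,t/12\}$. For $0<2\beta<\min\{|l|,r\}$, consider the following sets of pairs $p=(x,y)$:
\begin{align*}
W&=\{|\Phi_t|<2\beta,\ |x-y|>t/4,\ \dist(p,P)>\tau\},\\
W'&=\{|\Phi_t|\leq\beta,\ |x-y|\geq t/3,\ \dist(p,P)\geq2\tau\}.
\end{align*}
By Lemma \ref{lem:PS}, we can choose $\beta$ so small that all subgradients of $\Phi_t$ on $W$ have norm greater than $\beta$. Take a symmetric field from Lemma \ref{lem:pg}. Multiply it by a symmetric Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $W'$, whose closed support lies in $W$. The resulting flow is defined for all time, has speed at most $1$, and does not increase $\Phi_t$.

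Put $\delta=\min\{\beta,\beta\tau/2,t/3\}$, and follow $p\in N_{t+\delta}\setminus O$ for time $\tau$. Since $\Phi_t(p)\leq\delta$, the trajectory stays in $Y\times Y$ by (N1). The length of the pair changes by at most $2\tau\leq t/6$.

If the initial length is at most $t/2$, then $\Phi_t\leq0$ throughout, and the final length is at most $2t/3\leq t-\delta$. Otherwise the trajectory lies in $W'$ as long as $\Phi_t\geq-\delta$. As $\beta\tau\geq2\delta$, it ends with $\Phi_t\leq-\delta$. In both cases it ends in $N_{t-\delta}$.
\end{proof}

\begin{prop}\label{pro:minmax}
(Min-max lengths) Let $\Gamma\subset\B(\eta/2)\cap\lev_{\leq l}f$ be compact, and suppose that a cycle in $\Gamma$ represents a nonzero class $\alpha\in\tilde H_{m-1}(Y_r)$. Put
\[
d_j=\inf\{t>0\mid\ind_\alpha N_t\geq j\},\qquad j=1,\dots,m.
\]
Then $0<d_1\leq\dots\leq d_m\leq\diam\Gamma$, and $\B(r)$ contains $m$ distinct facing pairs of level $l$ with lengths $d_1,\dots,d_m$. If $d_j=d_{j+1}$, then infinitely many facing pairs have this length.
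\end{prop}

\begin{proof}
The lower bound follows from (N4) and Lemma \ref{lem:index}(b). The upper bound follows from (N3) and Lemma \ref{lem:square}.

Apply Lemma \ref{lem:deform} with $t=d_j$. If $P$ were empty, we would have
\[
j\leq\ind_\alpha N_{t+\delta}\leq\ind_\alpha N_{t-\delta}\leq j-1.
\]
If $d_j=d_{j+1}$ and $P$ were finite, we could choose $\epsilon$ as in Lemma \ref{lem:index}(c) and get
\[
j+1\leq\ind_\alpha N_{t+\delta}\leq\ind_\alpha(N_{t+\delta}\setminus O)+1\leq\ind_\alpha N_{t-\delta}+1\leq j.
\]
Both are impossible.
\end{proof}

Suppose that the boundary of a slice in \eqref{eq:slice} is such a set $\Gamma$. Then there are $m$ facing pairs no longer than the diameter of the slice, whether or not a facing pair attains that diameter. We can now prove the main result.

\begin{thm}\label{thm:main}
(Facing pairs at an isolated critical point) Suppose that Assumption \ref{ass} holds and $C_m\neq0$ for some $m\geq1$. Then for every $r>0$ there is $l_0<0$ such that, for every $l\in[l_0,0)$, the ball $\B(r)$ contains at least $m$ facing pairs of level $l$.

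If $C_m\neq0$ for some other coefficient group, the same holds with at least one pair.
\end{thm}

\begin{proof}
We may assume $r\leq r_0$. Lemma \ref{lem:cycles} with $\rho=\eta/2$ gives a cycle in $Y_{\eta/2}$ that is nonzero in $\tilde H_{m-1}(Y_r)$. Let $\Gamma$ be its support, and put $l_0=\max_\Gamma f<0$. With coefficients in $\Z_2$, Proposition \ref{pro:minmax} applies to every $l\in[l_0,0)$.

For other coefficients, suppose that $\B(r)$ contains no facing pair of some level $l\in[l_0,0)$. Then Lemma \ref{lem:deform} applies with $O=\emptyset$ at each point of the compact interval $[|l|/L,\diam\Gamma]$. Composing finitely many of these deformations with the one in (N4), we deform $\Gamma\times\Gamma$ into $\Delta$. So the two projections $\Gamma\times\Gamma\to Y_r$ are homotopic. Restricting them to $\Gamma\times\{\mathrm{pt}\}$ shows that $\Gamma$ is contractible in $Y_r$, a contradiction.
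\end{proof}

By Example \ref{exa:quad}, the number $m$ cannot be improved.

\begin{cor}
(All $n$ axes survive) Let $f$ be smooth near $0\in\R^n$, with $C_m\neq0$ for some $0\leq m\leq n$. For every $r>0$ and all small $\epsilon>0$, the ball $\B(r)$ contains at least $m$ pairs satisfying \eqref{eq:facing} with $l=-\epsilon$ and $\lambda,\mu>0$, and at least $n-m$ pairs satisfying it with $l=\epsilon$ and $\lambda,\mu<0$.
\end{cor}

\begin{proof}
The critical groups are the homology of the Conley index of $\{0\}$ for the negative gradient flow. By duality under time reversal \cite{McC}, the group $C_{n-m}$ of $-f$ is isomorphic to the group $C_m$ of $f$. Apply Theorem \ref{thm:main} to $f$ and to $-f$.
\end{proof}

\begin{rem}\label{rem:global}
(Bounded level sets) Let $f$ be any Lipschitz function on $\R^n$ with no critical point of level $l$, and suppose that $\{|f-l|\leq\delta_0\}$ is bounded for some $\delta_0>0$. Take $l'>l$ and $Y=\lev_{<l'}f$, and omit $g$ from $\Phi_t$. Then Proposition \ref{pro:minmax} holds, with $\R^n$ in place of $\B(r)$, for every compact $\Gamma\subset\lev_{\leq l}f$ carrying a nonzero class of $\tilde H_{m-1}(Y)$.

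Indeed, in Lemma \ref{lem:PS} we now have $\tau_i=0$. If $a>0$, then $f(x_i)\to l$, so $x_i$ has a convergent subsequence, and likewise for $y_i$. The rest is unchanged, with $l'-l$ in place of $|l|$ and no upper bound on $t$.

Taking $-f$ to be the gauge of a convex body recovers Kuiper's theorem. Taking $f$ to be the distance to a closed submanifold recovers the Euclidean case of Hayashi's.
\end{rem}

\section{Lengths of the pairs}\label{sec:lengths}

The numbers $d_j$ can be estimated by comparison, like the eigenvalues in the Courant--Fischer theorem. We compare with ellipsoids. For a closed plane curve and an inscribed disc, a comparison of this kind appears in \cite[Theorem 3.4]{AMM}.

\begin{lem}\label{lem:ellipsoid}
(Exact values for an ellipsoid) Let $E\subset\R^m$ be an open ellipsoid centered at $0$, with semi-axes $e_1\leq\dots\leq e_m$. Let $\alpha_0$ generate $\tilde H_{m-1}(\R^m\setminus\{0\})$, and let $Z_t(E)$ be the set of pairs of points of $\R^m\setminus E$ at distance at most $t$. Then
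\[
\inf\{t>0\mid\ind_{\alpha_0}Z_t(E)\geq j\}=2e_j,\qquad j=1,\dots,m.
\]
\end{lem}

\begin{proof}
Apply Remark \ref{rem:global} to minus the gauge of $E$, with $l=-1$ and $l'=0$. If the $e_j$ are distinct, then the only facing pairs are the $m$ axes, by Example \ref{exa:quad}, and the formula follows. In general, linear maps arbitrarily close to the identity carry $E$ to ellipsoids with distinct semi-axes. Apply Lemma \ref{lem:index}(a) to these maps and their inverses.
\end{proof}

\begin{thm}\label{thm:lengths}
(Lengths and orders of vanishing) Let $X'$ be a Hilbert space. Let $\psi=(v,u)$ be a homeomorphism between neighborhoods of the origins of $X$ and $\R^m\times X'$, such that $\psi(0)=0$ and both $\psi$ and $\psi^{-1}$ are Lipschitz with constant $\kappa$. Let $h(v)=\sum_{j=1}^m|v_j/b_j|^{q_j}$, with $b_j>0$ and $q_j\geq1$. Suppose that for some $\Lambda\geq1$ and all $x$ near $0$,
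\[
f(x)\geq-\Lambda h(v(x)),\qquad\text{and}\qquad f(x)\leq-\Lambda^{-1}h(v(x))\ \text{ if }u(x)=0.
\]
Then there is a constant $C$ such that every level $l<0$ close to $0$ has $m$ distinct facing pairs, the $j$th of which has length between
\[
2C^{-1}b_j|l|^{1/q_j}\qquad\text{and}\qquad2Cb_j|l|^{1/q_j}.
\]
These pairs converge to $0$ as $l\to0$. If all $q_j=2$, one can take $C=\kappa\sqrt\Lambda$.
\end{thm}

\begin{proof}
Let $E_l$ be the ellipsoid with semi-axis $b_j|l|^{1/q_j}$ along the $j$th coordinate axis. For the given $l$, number the coordinates so that these semi-axes increase. Rescaling $E_l$ to the unit ball gives a constant $C_0$, independent of $l$, such that $\Lambda h<|l|$ on $C_0^{-1}E_l$ and $h\geq\Lambda|l|$ on the boundary of $C_0E_l$. If all $q_j=2$, then $C_0=\sqrt\Lambda$ works.

Fix $r$ so small that the hypotheses hold on $\B(r)$. For $l$ close to $0$, the sphere
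\[
\Gamma=\psi^{-1}\big(\partial(C_0E_l)\times\{0\}\big)
\]
lies in $\B(\eta/2)\cap\lev_{\leq l}f$. The map $v$ sends $Y_r$ into $\R^m\setminus\{0\}$, and sends the class $\alpha$ of $\Gamma$ to $\alpha_0$. So $\alpha\neq0$, and Proposition \ref{pro:minmax} applies.

The map $v\times v$ sends $N_t$ into $Z_{\kappa t}(C_0^{-1}E_l)$. Lemmas \ref{lem:index}(a) and \ref{lem:ellipsoid} give the lower bound for $d_j$, with $C=\kappa C_0$.

For the upper bound, retract $\R^m\setminus\{0\}$ onto $\partial(C_0E_l)$, radially inside the ellipsoid and by the nearest point projection outside it. Follow this by $\psi^{-1}(\cdot,0)$. The resulting map $\phi$ into $\Gamma$ has $\phi_*\alpha_0=\alpha$, and is Lipschitz with constant $\kappa$ outside $C_0E_l$. By (N3), $\phi\times\phi$ sends $Z_t(C_0E_l)$ into $N_{\kappa t}$, and the same two lemmas apply. Convergence of the pairs follows from Lemma \ref{lem:annulus}.
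\end{proof}

For instance, suppose that $f$ satisfies Assumption \ref{ass} and equals $|u|^2-v_1^2-v_2^4-v_3^6$ in some bi-Lipschitz coordinates. Then it has facing pairs at each of the three scales $|l|^{1/2}$, $|l|^{1/4}$ and $|l|^{1/6}$.

At a nondegenerate critical point of a $\mathcal C^2$ function on $\R^n$, we can take $\kappa=1$ and $\Lambda$ arbitrarily close to $1$. If $a_1,\dots,a_m$ are the negative eigenvalues of the Hessian, with multiplicity, we obtain $m$ distinct facing pairs of lengths $(1+o(1))\sqrt{8l/a_j}$. The pair studied in \cite[Lemma 7.4]{Pang}, under the assumptions of distinct eigenvalues and uniqueness, corresponds to the longest of these.

\section{Counting nondegenerate pairs}\label{sec:count}

In this section $X=\R^n$ and $f$ is $\mathcal C^\infty$. The critical groups then have finite total dimension \cite{Cha93}. A facing pair is a critical point of $|x-y|$ on $\lev_{=l}f\times\lev_{=l}f$. We call the pair \emph{nondegenerate of Morse index $j$} if this critical point is. The relevant Hessian is a positive multiple of the form
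\begin{equation}\label{eq:hess}
|a-b|^2+\lambda^{-1}\langle\nabla^2f(x)a,a\rangle+\mu^{-1}\langle\nabla^2f(y)b,b\rangle,\qquad a,b\perp x-y.
\end{equation}
The critical point of $f$ itself may still be degenerate.

Put $c=\sum_{m\geq1}c_m$, and let $k_1,\dots,k_c$ be the list in which $m-1$ occurs $c_m$ times. Define numbers $p_j$ by
\[
\sum_jp_j\theta^j=\sum_{i=1}^c\big(\theta^{k_i}+\theta^{k_i+1}+\dots+\theta^{2k_i}\big)+\sum_{i<i'}\theta^{k_i+k_{i'}}.
\]
The next lemma is the classical computation of the homology of a symmetric square modulo its diagonal, in a form that applies to an inclusion.

\begin{lem}\label{lem:rank}
(Homology of pairs) Let $\Gamma\subset Y$. Suppose that classes $\alpha_i\in\tilde H_{k_i}(\Gamma)$, $1\leq i\leq c$, have linearly independent images in $\tilde H_*(Y)$. Then $H_jQ(\Gamma\times\Gamma)\to H_jQ(Y\times Y)$ has rank at least $p_j$.
\end{lem}

\begin{proof}
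Regard $\Ch(Y)$ as a simplicial vector space. Then $Q(Y\times Y)$ is the chain complex of its degreewise exterior square $\bigwedge^2\Ch(Y)$. We use two results from \cite{Dold}. Normalization is an equivalence between simplicial vector spaces and nonnegative chain complexes, under which simplicial homotopy corresponds to chain homotopy. Also, any functor applied degreewise preserves simplicial homotopy.

Let $E_0$ correspond to the complex $\Z_2$ in degree $0$, let $E_i$ correspond to $\Z_2$ in degree $k_i$, and put $E=E_0\oplus\dots\oplus E_c$. A point of $\Gamma$ and cycles representing the $\alpha_i$ give a map $E\to\Ch(\Gamma)$. Their classes are independent in $H_*(Y)$, so dual cocycles give a map $\Ch(Y)\to E$ for which the composite
\[
E\to\Ch(\Gamma)\to\Ch(Y)\to E
\]
is the identity. Hence the rank in question is at least $\dim H_j(\bigwedge^2E)$.

Since $\bigwedge^2E_0=0$, we have
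\[
\textstyle\bigwedge^2E=\bigoplus_{i\geq1}\bigwedge^2(E_0\oplus E_i)\ \oplus\ \bigoplus_{1\leq i<i'}E_i\otimes E_{i'}.
\]
The object $E_0\oplus E_i$ is homotopy equivalent to $\Ch(\Sp^{k_i})$. By Lemma \ref{lem:square}, its exterior square has nonzero homology in degrees $k_i,\dots,2k_i$. By the Eilenberg--Zilber theorem, $E_i\otimes E_{i'}$ has homology $\Z_2$ in degree $k_i+k_{i'}$.
\end{proof}

\begin{thm}\label{thm:morse}
(Quadratic lower bound) For every $r\in(0,r_0]$ there is $l_0<0$ with the following property. If $l\in[l_0,0)$ and all facing pairs of level $l$ in $\B(r)$ are nondegenerate, then at least $p_j$ of them have Morse index $j$. In particular, their number is at least
\[
\binom c2+\sum_{m\geq1}mc_m.
\]
\end{thm}

\begin{proof}
By Lemma \ref{lem:cycles}, some compact $\Gamma\subset Y_{\eta/2}$ satisfies the hypothesis of Lemma \ref{lem:rank} with $Y=Y_r$. Choose $l_0<0$ with $f\leq l_0$ on $\Gamma$, and fix $l$ as in the statement.

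The function $|x+y|+K|x-y|$ is smooth where $x\neq\pm y$. By Sard's theorem, choose $s\in[r/2,r]$ to be a regular value of it and of its restrictions to $\{f(x)=l\}$, $\{f(y)=l\}$ and their intersection. If $g=0$ and $|x-y|\leq\eta$, then $x+y\neq0$. Hence the active constraints have independent gradients at every point of
\[
M=\{(x,y)\mid f(x)\leq l,\ f(y)\leq l,\ g\leq0,\ 0<|x-y|<\eta\}.
\]
So $M$ is a manifold with corners, on which $T$ acts freely.

Consider a Karush--Kuhn--Tucker (KKT) point $p$ for minimizing $|x-y|$ on $M$, and let $t'$ be its length. Then $0\in\partial\Phi_{t'}(p)$, so $p$ is a facing pair by Lemma \ref{lem:PS}. By (N2) and Lemma \ref{lem:annulus}, $g(p)<0$. The multipliers of the other two constraints are positive, so $p$ is a nondegenerate KKT point.

Points of level $l$ have norm at least $|l|/L$. By Lemma \ref{lem:annulus}, the lengths of the facing pairs of this level are therefore bounded away from zero. So the facing pairs in $N_\eta$ form a compact discrete set, which is finite. Choose $t\in(\diam\Gamma,\eta)$ different from all their lengths. Choose $\epsilon>0$ smaller than $t$, than $2|l|/L$, and than all their lengths.

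We apply Morse theory on manifolds with corners \cite[Chapter 3]{JJT}. It says that if the part between two levels is compact and its KKT points are nondegenerate and lie on neither level, then the upper sublevel set is obtained up to homotopy from the lower one by attaching a $j$-cell for each KKT point of index $j$. Let $\nu_j$ be the number of facing pairs of index $j$ in $N_t$. For the function $|x-y|$ on $M/T$, we obtain
\[
\dim H_j\big((N_t\setminus\Delta)/T,\ (N_\epsilon\setminus\Delta)/T\big)\leq\nu_j.
\]
Away from $\Delta$, the complex $Q$ is the singular complex of the quotient by $T$. By subdivision we may excise $\Delta$, so the group on the left is $H_j\big(Q(N_t)/Q(N_\epsilon)\big)$.

By (N4), the map $H_jQ(N_t)\to H_jQ(Y\times Y)$ vanishes on the image of $H_jQ(N_\epsilon)$. Its rank is therefore at most $\nu_j$. Since $\Gamma\times\Gamma\subset N_t$, its rank is at least $p_j$ by Lemma \ref{lem:rank}.
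\end{proof}

We now show that equality can hold, in every index, for critical groups of any dimension $c$ concentrated in any degree $m\geq1$.

For $c=1$, take the quadratic of Example \ref{exa:quad} with simple negative eigenvalues. At the pair belonging to an eigenvalue $a_j<0$, the form \eqref{eq:hess} splits into blocks $(a-b)^2+2(a_i/|a_j|)(a^2+b^2)$, where $a_i$ runs over the other eigenvalues. These blocks are nondegenerate, and there are exactly $m$ pairs.

\begin{example}\label{exa:sharp}
(Sharpness) For $c\geq2$ and $m\geq1$, define on $\mathbb C\times\R^{m-1}$
\[
f(z,v)=\re z^{c+1}-\sum_{j=1}^{m-1}(j+\re z)v_j^2.
\]
Near $0$, rescaling the $v_j$ turns $f$ into $\re z^{c+1}-|v|^2$. So the critical point is isolated, $c_m=c$, and the other critical groups vanish. We claim that for small $r$, and $l<0$ close to $0$, there are exactly $\binom c2+mc$ facing pairs of level $l$ in $\B(r)$, all nondegenerate.

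For a pair $(z,v)$, $(z',v')$, the $v_j$-components of \eqref{eq:facing} read
\[
2(j+\re z)v_j=\lambda(v_j-v_j'),\qquad2(j+\re z')v_j'=\mu(v_j'-v_j).
\]
Thus either $v_j=v_j'=0$, or $v_j\neq v_j'$ and
\begin{equation}\label{eq:onej}
\frac\lambda{2(j+\re z)}+\frac\mu{2(j+\re z')}=1.
\end{equation}
The left side decreases strictly in $j$, so \eqref{eq:onej} holds for at most one $j$.

\textbf{Case 1: $v=v'=0$.} The set $\{\re z^{c+1}\leq l\}$ has $c+1$ components, lying in closed sectors that meet only at $0$. After a rotation, the boundary of each has the polar equation $1/|z|=w(\vartheta)$, where $w$ is a positive multiple of $(\cos(c+1)\vartheta)^{1/(c+1)}$. Since $w''+w=-cw/\cos^2(c+1)\vartheta<0$, each component is convex, with boundary of nonzero curvature.

The facing pairs are therefore the closest pairs of two different components, and there are $\binom{c+1}2$ of them. The $z$-block of \eqref{eq:hess} is positive definite. By homogeneity, $\lambda,\mu\to0$ as $l\to0$, so the $v$-blocks are negative definite. These pairs are nondegenerate of index $2m-2$.

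\textbf{Case 2: $v_j\neq v_j'$ for one $j$.} By \eqref{eq:onej}, $\lambda+\mu\geq1$. The $z$-component of $\nabla f(z,v)$ is $(c+1)\bar z^c-v_j^2$. Subtracting the $z$-components of the two equations in \eqref{eq:facing} gives
\[
|z-z'|\leq|v_j^2-v_j'^2|+O(r)|z-z'|.
\]
On the other hand, equality of the levels gives
\[
(j+\re z)(v_j^2-v_j'^2)=\re(z^{c+1}-z'^{\,c+1})-v_j'^2\re(z-z')=O(r^2)|z-z'|.
\]
For small $r$ this forces $z=z'$, $v_j'=-v_j$ and $(c+1)\bar z^c=v_j^2$. So $z=\rho\omega$ with $\rho>0$ and $\omega^c=1$. Conversely, these conditions define a facing pair, with $\lambda=\mu=j+\re z$. Its level is $-\rho^c\big(j(c+1)+c\rho\re\omega\big)$, which is strictly decreasing for small $\rho$. Hence there is exactly one pair for each $(j,\omega)$, or $c(m-1)$ in all.

The form \eqref{eq:hess} splits into a $z$-block and a $v_i$-block for each $i\neq j$. Each block splits further along $a=b$ and $a=-b$. On $a=b$, the $z$-block is a positive multiple of the Hessian of $\re z^{c+1}$ at $z\neq0$, which has signature $(1,1)$. On $a=-b$, it is positive definite. The $v_i$-block is
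\[
(a-b)^2-2\,\frac{i+\re z}{j+\re z}\,(a^2+b^2).
\]
It is negative on $a=b$, and has the sign of $j-i$ on $a=-b$. So the pair is nondegenerate of index $2m-2-j$.

The total is $\binom{c+1}2+c(m-1)=\binom c2+mc$, as claimed.
\end{example}

\section{Conclusion and questions}

The opposite gradient condition of level set methods has solutions near every isolated critical point with a nonzero critical group in positive degree, under Assumption \ref{ass} alone. The critical groups mod $2$ bound the number of solutions from below, and the lengths reflect the orders of vanishing of $f$. These are existence results, and we have not given a method for computing the pairs. The following questions are left open.
\begin{itemize}
\item Is the bound of Theorem \ref{thm:morse} attained when the critical groups are prescribed in several degrees at once?
\item If the integral critical groups consist of odd torsion, Theorem \ref{thm:main} gives only one pair. Can the number of pairs stay bounded while the degree of the torsion grows?
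\item When does a connected family of facing pairs join a fixed lower level to the critical point, so that the saddle point can be reached by continuation?
\end{itemize}

\end{document}
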